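# A DIRECT PROOF OF ISAC'S THEOREM ON THE IMPLICIT COMPLEMENTARITY PROBLEM

Claude

*Autonomous unpublished manuscript*

Isac's theorem solves the implicit complementarity problem on a closed convex cone $K$ of a real Hilbert space when $f$ is Lipschitz and strongly monotone with respect to $g$ and $g(K)=K$, under some further assumptions. We prove it, without those further assumptions, from one algebraic identity and one Cauchy sequence, using neither projections nor a fixed point theorem.

## 1.

Let $(H,\langle\cdot,\cdot\rangle)$ be a real Hilbert space, $K\subset H$ a nonempty closed convex cone, and $K^*=\{q\in H \mid \langle q,p\rangle\ge 0\ \ \forall\, p\in K\}$ its dual cone. For a set $D$ and mappings $f,g:D\to H$, the implicit complementarity problem reads

$$
\text{(I.C.P.)}\qquad \text{find } y_0\in D \text{ with }\ g(y_0)\in K,\quad f(y_0)\in K^*,\quad \langle f(y_0),g(y_0)\rangle=0 .
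$$

The case $D=K$, $g(x)=x$ is the explicit problem (E.C.P.).

The main result of Isac [9, Theorem 1] is an existence and uniqueness theorem for (I.C.P.), restated below as Corollary 1. Its original proof combines the projection $P_K$ onto $K$ with a coincidence theorem for proper mappings. Later existence theorems can be found in [10], [11].

The simplest earlier proof known to us writes $f=T\circ g$, a device used for instance in [1], [7]. It then applies the method of Zarantonello [15] and of Lions and Stampacchia [13] to the mapping $P_K(I-\tau T)$. That proof has five ingredients:

- the existence of nearest points in $K$;
- their variational characterization;
- the nonexpansiveness of $P_K$;
- a contraction estimate for $I-\tau T$;
- Banach's contraction theorem.

We keep the factorization through $g$ and replace all five by identity (2) below and a single minimizing sequence. The simplification concerns the argument as a whole. The projection proof is very short if its textbook ingredients are quoted, but these contain two separate existence proofs, one for nearest points and one for fixed points. The present proof quotes no theorem and uses completeness once. It also needs fewer hypotheses than [9], but so does the projection proof, and we claim no novelty on that account.

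Several of our tools are known. The function $\gamma$ that we minimize is the regularized gap function of Auchmuty [2] and Fukushima [5], and estimates of distance by such functions appear in [14]. Decreasing a gap function by a short step towards the maximizer in its definition is the idea of the finite dimensional descent methods of [5], [16]; see also [3], [8]. For variational approaches to monotone operators see [6], and for an elementary existence proof on compact sets in finite dimensions see [4]. The passage from a variational inequality to complementarity is classical [12].

What we have not found in earlier work is identity (2) and its use as an existence proof. The identity holds for a step towards an *arbitrary* point of $K$. Hence no maximizer has to exist, and the projection is never needed.

## 2.

The following theorem is the analytic part of the proof.

**THEOREM. [*Zero gap*]** *Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$. Suppose that $A:K\to H$ and $L>0$ satisfy, for all $u,v\in K$,*

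*1) $\|Au-Av\|\le L\|u-v\|$,*

*2) $\langle Au-Av,u-v\rangle\ge\|u-v\|^2$.*

*Put*

$$
h(u,z)=\langle Au,u-z\rangle+\|u\|^2-\|z\|^2 .
$$

*Then there is $u_0\in K$ such that $h(u_0,z)\le 0$ for all $z\in K$.*

**Proof.** Let

$$
\gamma(u)=\sup_{z\in K}h(u,z),\qquad m=\inf_{u\in K}\gamma(u).
$$

We have $0\le\gamma(u)<\infty$, since $h(u,u)=0$ and $h(u,z)$ differs from $-\|z+\tfrac12Au\|^2$ by a term independent of $z$.

We first show that $m=0$. Fix $s=2/(2+L^2)$, so that $0<s<1$ and $s(1-s)=\tfrac12L^2s^2$. Take any $u,w,z\in K$ and put $v=(1-s)u+sw\in K$. As $w-v$ is a positive multiple of $v-u$, assumptions 2) and 1) give

$$
\langle Av-Au,z-v\rangle\ \ge\ \langle Av-Au,z-w\rangle\ \ge\ -Ls\,\|w-u\|\,\|z-w\|. \tag{1}
$$

Since $2\big(u-\tfrac{w+z}{2}\big)-(1+s)(u-w)=v-z$, the definition of $h$ gives

$$
\begin{aligned}
&2h\big(u,\tfrac{w+z}{2}\big)-(1+s)\,h(u,w)-h(v,z)\\
&\quad=\langle Av-Au,z-v\rangle+\Big[\|w\|^2+\|z\|^2-2\big\|\tfrac{w+z}{2}\big\|^2\Big]+\Big[(1-s)\|u\|^2+s\|w\|^2-\|v\|^2\Big]\\
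&\quad=\langle Av-Au,z-v\rangle+\tfrac12\|z-w\|^2+s(1-s)\|w-u\|^2 .
\end{aligned} \tag{2}
$$

By (1) and the choice of $s$, this is at least $\tfrac12\big(\|z-w\|-Ls\|w-u\|\big)^2\ge0$. Therefore

$$
h(v,z)+(1+s)\,h(u,w)\le 2\gamma(u).
$$

The point $v$ does not depend on $z$. Taking the supremum over $z$ and using $\gamma(v)\ge m$, we get $m+(1+s)h(u,w)\le2\gamma(u)$. The supremum over $w$ now gives $m\le(1-s)\gamma(u)$, and the infimum over $u$ gives $m\le(1-s)m$. Hence $m=0$.

Choose $u_n\in K$ with $\gamma(u_n)\to0$. By assumption 2),

$$
\|u_n-u_j\|^2\le\langle Au_n-Au_j,u_n-u_j\rangle=h(u_n,u_j)+h(u_j,u_n)\le\gamma(u_n)+\gamma(u_j),
$$

so $u_n$ converges to some $u_0\in K$. As $A$ is continuous, every $z\in K$ satisfies

$$
h(u_0,z)=\lim_{n}h(u_n,z)\le\lim_{n}\gamma(u_n)=0. \qquad\square
$$

We return to (I.C.P.), with the terminology of [9].

**DEFINITIONS.** Let $f,g:D\to H$ and $k,c>0$.

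1) The mapping $f$ is *$k$-Lipschitz with respect to $g$* if

$$
\|f(x)-f(y)\|\le k\|g(x)-g(y)\|\quad\forall\,x,y\in D .
$$

2) It is *$c$-strongly monotone with respect to $g$* if

$$
\langle f(x)-f(y),g(x)-g(y)\rangle\ge c\|g(x)-g(y)\|^2\quad\forall\,x,y\in D .
$$

When $g$ is the identity, the words "with respect to $g$" are omitted.

**THEOREM 1.** *Let $K$ be a nonempty closed convex cone in a real Hilbert space $H$, and let $D$ be a set. Suppose that $f,g:D\to H$ satisfy:*

*1) $f$ is $k$-Lipschitz with respect to $g$,*

*2) $f$ is $c$-strongly monotone with respect to $g$,*

*3) $K\subset g(D)$.*

*Then (I.C.P.) has a solution, and $g$ takes the same value at all solutions. In particular, the solution is unique when $g$ is one to one.*

**Proof.** By 1), $f(x)$ depends only on $g(x)$. So, by 3), the formula

$$
A(g(x))=\tfrac3c\,f(x)-2g(x)\qquad(x\in D,\ g(x)\in K)
$$

defines a mapping $A:K\to H$. By 1) and 2), it satisfies the assumptions of the zero gap theorem with $L=3k/c+2$. Let $u_0$ be the point given by that theorem, and write $u_0=g(y_0)$.

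Let $p\in K$ or $p=-u_0$. For $0<t\le1$ we have $u_0+tp\in K$, and hence

$$
0\le-\tfrac1t\,h(u_0,u_0+tp)=\langle Au_0+2u_0,p\rangle+t\|p\|^2=\tfrac3c\langle f(y_0),p\rangle+t\|p\|^2 .
$$

Letting $t\to0$, we obtain $\langle f(y_0),p\rangle\ge0$. Thus $f(y_0)\in K^*$, and the choices $p=\pm u_0$ give $\langle f(y_0),g(y_0)\rangle=0$.

If $y_0$ and $y_1$ are solutions, then 2) yields

$$
c\|g(y_0)-g(y_1)\|^2\le-\langle f(y_0),g(y_1)\rangle-\langle f(y_1),g(y_0)\rangle\le0 ,
$$

so $g(y_0)=g(y_1)$. $\square$

In the corollaries, $H$ and $K$ are as in Theorem 1.

**COROLLARY 1** (Isac [9, Theorem 1]). *Let $f,g:K\to H$, with $f$ $k$-Lipschitz and $c$-strongly monotone with respect to $g$. Suppose that $g$ is continuous and proper, $g(K)=K$, and $k^2<2c$. Then (I.C.P.) has a solution in $K$, and it is unique if $g$ is one to one.*

**Proof.** Take $D=K$ in Theorem 1. Continuity, properness and the inequality $k^2<2c$ are not needed. $\square$

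**COROLLARY 2.** *If $f:K\to H$ is Lipschitz and strongly monotone, then (E.C.P.) has exactly one solution.*

**Proof.** Take $D=K$ and $g(x)=x$ in Theorem 1. $\square$

**REMARK.** For $f(x)=x-a$, the solution $y_0$ of (E.C.P.) satisfies

$$
\|z-a\|^2-\|y_0-a\|^2=\|z-y_0\|^2+2\langle f(y_0),z\rangle\ge0\quad\forall\,z\in K .
$$

So the existence of the projection onto $K$, from which the proof in [9] starts, is here a consequence of the theorem.

**COROLLARY 3.** *Let $f,g:K\to H$, with $f$ $k$-Lipschitz, $f$ $c$-strongly monotone with respect to $g$, and $K\subset g(K)$. Suppose that, for some $\rho>0$,*

$$
\rho\|x-y\|\le\|g(x)-g(y)\|\quad\forall\,x,y\in K. \tag{3}
$$

*Then (I.C.P.) has exactly one solution.*

**Proof.** By (3), $g$ is one to one and $f$ is $(k/\rho)$-Lipschitz with respect to $g$. Apply Theorem 1. $\square$

Condition (3) holds when $g$ is expansive, and also when $g-\rho I$ is accretive. Corollary 3 therefore contains Corollaries 2 and 3 of [9].
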